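\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\def\dif{{\rm d}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\sF{{\mathscr F}}
\def\sP{{\mathscr P}}
\def\cG{{\mathcal G}}
\def\cD{{\mathcal D}}
\def\sd{{\mathsf d}}
\def\sH{{\mathsf H}}
\def\bu{{\mathbf u}}
\def\eps{\epsilon}
\def\vs{\varsigma}
\newcommand{\var}[1]{{\updownarrow}#1{\updownarrow}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{\bf McKean--Vlasov multivalued stochastic differential equations with Lipschitz oblique subgradients and non-degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
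We consider McKean--Vlasov multivalued stochastic differential equations in which the subdifferential of a convex function $\Pi$ is multiplied by a symmetric, uniformly positive definite matrix $H(t,x,\mu)$. We prove strong existence, pathwise uniqueness and Lipschitz dependence on the initial value when $H$ is only Lipschitz in the state and in the law, and $\frac12$-H\"older in time. The drift and diffusion coefficients are bounded and Lipschitz, and the noise is uniformly elliptic. The domain of $\Pi$ is a convex set with a uniform interior ball property, for instance any convex body, and the subgradients may grow at most like the inverse distance to its boundary. The result appears to be new even without law dependence, where the known uniqueness proof needs two derivatives of $H$. On bounded domains we deduce a rate of propagation of chaos. For a controlled drift we obtain the dynamic programming principle.
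\end{abstract}

\section{Introduction}

Multivalued stochastic differential equations
$$\dif x_t+\partial\Pi(x_t)\dif t\ni f(x_t)\dif t+g(x_t)\dif B_t$$
describe diffusions that are confined to a convex set or repelled from its boundary. They include the normally reflected diffusions of Tanaka \cite{T}. C\'epa \cite{C} solved them for Lipschitz $f,g$ and every convex $\Pi$ whose domain has interior points. Uniqueness comes from the monotonicity of $\partial\Pi$.

Oblique reflection destroys this monotonicity. Lions and Sznitman \cite{LS} and Dupuis and Ishii \cite{DI} recovered uniqueness for smooth directions of reflection, or under structural conditions at corners. For Lipschitz directions in smooth domains there is the comparison principle of Barles \cite{Ba}. At a corner, pathwise uniqueness can fail even for Brownian motion \cite{BB}. Gassous, R\u{a}\c{s}canu and Rotenstein \cite{GRR} found a setting that permits arbitrary convex edges and corners. They replaced $\partial\Pi(x)$ by the oblique subgradients $H(x)\partial\Pi(x)$, with $H$ symmetric and positive definite, and proved strong well-posedness for $H\in C_b^2$.

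McKean--Vlasov equations with normal reflection go back to Sznitman \cite{S}; see \cite{ADRST,W} for later work. Wu, Hu and Yuan \cite{WHY} let the oblique matrix itself depend on the law $\mu_t$ of $x_t$. With time dependence and a control $\bu$ in the drift, their equation reads
\begin{equation}\label{eq}
\begin{cases}
\dif x_t+H(t,x_t,\mu_t)\partial\Pi(x_t)\dif t\ni f(t,x_t,\mu_t,\bu_t)\dif t+g(t,x_t,\mu_t)\dif B_t,\quad t\ge s,\\
x_s=\zeta.
\end{cases}
\end{equation}
They assume that $H$ is Lipschitz in $(x,\mu)$, study weak existence, and state pathwise uniqueness when $H$ does not depend on $\mu$. Their argument, like that of \cite{GRR}, starts from a semimartingale decomposition of a function of $H(x_t)$. It\^o's formula supplies this for $H\in C^2$, but not for Lipschitz $H$. So uniqueness under the Lipschitz hypothesis meets two obstacles: the roughness of $H$ in $x$, and the fact that $t\mapsto\mu_t$ is a priori only $\frac12$-H\"older.

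We show that non-degenerate noise removes both. Our contributions are as follows.
\begin{itemize}
\item Eq.~\eqref{eq} is strongly well posed, with a Lipschitz solution map in $L^2$ (Theorem \ref{main}). No derivative of $H$ in any variable, and no smoothness of the boundary, is assumed.
\item On a bounded domain, the associated particle system is strongly well posed and converges to \eqref{eq} at an explicit rate (Theorem \ref{chaos}).
\item The value function of the drift control problem is Lipschitz in the initial value and satisfies the dynamic programming principle (Theorem \ref{dpp}).
\end{itemize}
Throughout, $f$ and $g$ are bounded and Lipschitz, $gg^*$ is uniformly positive definite, and $\Pi$ satisfies condition (A0) below. That condition covers all the potentials of \cite{GRR} and also logarithmic barriers. We do not treat steeper barriers, superlinear growth of $\Pi$ at infinity, degenerate noise, or a control in $g$.

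Here is the idea. Let $z$ be the difference of two solutions. Up to harmless terms, the reflection does not increase the length of $z$ in the current metric $H^{-1}$. This metric is as rough as a Brownian path, however, and a vector that rotates in step with it can grow. At scale $r$ there are about $1/r$ visits to the boundary, and the metric changes by about $r$ during each. So every dyadic scale may contribute a constant, and the sum diverges. We gain a power of $r$ by proving that $z$ does not rotate during most visits. First, most visits take place where the boundary is almost flat. Second, the flow there is almost nonexpansive and has almost no mean tangential displacement, which forces it to be close to a translation along the boundary. The second fact uses the desired estimate at a smaller scale, so the proof is an induction on scales.

Several classical devices enter: Young's dyadic expansion \cite{Y}, Krylov's estimate \cite{Kr}, interpolation between two solutions as in \cite{V}, and hole filling \cite{Wi}. Our flatness estimate is a quantitative relative of the theorem of Reiman and Williams \cite{RW} that reflection does not charge corners.

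Section 2 contains notation and facts on subdifferentials. Section 3 contains the main results, their proofs and two examples. Section 4 treats the control problem. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the dimensions and the constants in the assumptions.

\section{Notations, subdifferential operators}

\subsection{Notations}
We work on a filtered space $(\Omega,\sF,(\sF_t),P)$ satisfying the usual conditions, with a $d$-dimensional Brownian motion $B$. Matrices carry the Hilbert--Schmidt norm and inner product, and $|x|_A^2=\langle Ax,x\rangle$. We write $\var{k}_s^t$ for the variation of a path $k$ on $[s,t]$, and $\Delta_Ik$ and $\osc_Ik$ for its increment and oscillation on an interval $I$. The space $\sP_2(K)$ of probability measures on $K$ with finite second moment carries the Wasserstein distance $W_2$.

\subsection{Subdifferential operators}
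Let $\Pi:\mR^m\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Put $K=\overline{D(\Pi)}$ and $\sd(x)={\rm dist}(x,\partial K)$, with $\sd=\infty$ if $K=\mR^m$. A \emph{normal} at $y\in\partial K$ is a unit vector $n$ such that $\langle n,x-y\rangle\le0$ for all $x\in K$. We fix $\kappa\in(0,1]$ and $L\ge1$, and always assume:
\begin{itemize}
\item[(A0)] (i) For every $x\in K$ there is $a$ with $|a-x|\le1$ and $\bar B(a,\kappa)\subset K$.\\
(ii) $|\xi|\le L(1+1/\sd(x))$ whenever $x\in{\rm Int}\,K$ and $\xi\in\partial\Pi(x)$.
\end{itemize}
Part (i) holds, for some $\kappa$, for every bounded convex set or convex cone with interior points. Part (ii) holds if $|\Pi(x)-\Pi(y)|\le L+L|x-y|$ on $K$. Thus hypothesis (9) of \cite{GRR} implies (A0).

Let $x$ be a continuous path in $K$ and $k$ a continuous path of locally finite variation. As in \cite{C}, $\dif k\in\partial\Pi(x)\dif t$ means that $\langle x_t-y,\dif k_t-\xi\,\dif t\rangle\ge0$ as a measure whenever $\xi\in\partial\Pi(y)$. Differentiate these inequalities for a countable dense subset of the graph and use maximal monotonicity. This gives the equivalent form
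\begin{equation}\label{dec}
\dif k_t=\xi_t\,\dif t+n_t\,\dif l_t,
\end{equation}
where $\xi_t\in\partial\Pi(x_t)$ for a.e.\ $t$, the singular measure $\dif l$ is carried by $\{x_t\in\partial K\}$, and $n_t$ is a normal at $x_t$. In particular $\langle x-x',\dif k-\dif k'\rangle\ge0$ for two such pairs.

For $r\le1$, convexity and (A0)(i) show that every point of $K$ is within distance $r$ of a point $a$ with $\bar B(a,\kappa r)\subset K$. Testing with $y\in\bar B(a,\kappa r/2)$, where $|\partial\Pi(y)|\le C/r$, gives
\begin{equation}\label{ball}
\frac{\kappa r}2\,\dif\var{k}_t\le\langle x_t-a,\dif k_t\rangle+\frac Cr(|x_t-a|+r)\,\dif t .
\end{equation}

Let $0<\rho\le\kappa/2$ and $0<\theta\le1/2$. Call $x_0\in K$ \emph{$(\rho,\theta)$-flat} if any two normals at points of $\partial K\cap\bar B(x_0,\rho)$ differ by at most $\theta$.

\begin{lem}\label{flat}
Let $x_0$ be $(\rho,\theta)$-flat, $n_0$ a normal at a point of $\partial K\cap\bar B(x_0,\rho)$, and $e\perp n_0$ a unit vector.
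\begin{itemize}
\item[\rm(i)] If $y\in K$, $|y-x_0|\le\rho/4$, $|\lambda|\le\rho/4$ and $\theta|\lambda|<\sd(y)$, then $y+\lambda e\in K$.
\item[\rm(ii)] If $\dif k\in\partial\Pi(x)\dif t$, then $|\langle e,\dif k\rangle|\le3\theta\,\dif\var{k}+C(\theta\rho)^{-1}\dif t$ while $|x_t-x_0|\le\rho/4$.
\end{itemize}
\end{lem}
\begin{proof}
Every normal $n$ at a point of $\bar B(x_0,\rho)$ satisfies $|\langle n,e\rangle|\le\theta$ and $\langle n,n_0\rangle\ge7/8$. If $y+\lambda'e\in\partial K$ with normal $n$ and $|\lambda'|\le|\lambda|$, then $\sd(y)\le\langle n,\lambda'e\rangle\le\theta|\lambda|$. This proves (i).

For (ii), let $y\in K$ with $|y-x_0|\le\rho/4$, and put $v=e-3\theta n_0$. If $|v'-v|\le\theta$, then $\langle n,v'\rangle<0$ for all the above normals. Hence the segment from $y$ to $y+\rho v'/4$ stays in $K$. (For $y\in\partial K$, approximate by interior points.) So $y'=y+\rho v/4$ has $\sd(y')\ge\theta\rho/4$. Monotonicity between $y$ and $y'$ and (A0)(ii) give $\langle\xi,v\rangle\le C/(\theta\rho)$ for $\xi\in\partial\Pi(y)$. Apply this to $\pm e$ and use \eqref{dec}.
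\end{proof}

\subsection{Solutions of Eq.~\eqref{eq}}
A \emph{control} is a progressively measurable process $\bu$ with values in a separable metric space $\mathbf U$.

\begin{defn}
Let $\zeta\in L^2(\sF_s;K)$. A solution of \eqref{eq} is a continuous adapted pair $(x,k)$ with $k_s=0$, $\dif k\in\partial\Pi(x)\dif t$, $\mE\sup_{[s,T]}|x|^2<\infty$ for all $T$, and
$$x_t+\int_s^tH(r,x_r,\mu_r)\dif k_r=\zeta+\int_s^tf(r,x_r,\mu_r,\bu_r)\dif r+\int_s^tg(r,x_r,\mu_r)\dif B_r,$$
where $\mu_r$ is the law of $x_r$.
\end{defn}

\section{Main results}

The coefficients are Borel functions. For all $t,t'\ge0$, $x,y\in K$, $\mu,\nu\in\sP_2(K)$ and $\bu\in\mathbf U$ we assume:
\begin{itemize}
\item[(A1)] $|f|\le L$, $|g|\le L$, and
$$|f(t,x,\mu,\bu)-f(t,y,\nu,\bu)|+|g(t,x,\mu)-g(t,y,\nu)|\le L(|x-y|+W_2(\mu,\nu)).$$
\item[(A2)] $H$ is symmetric, $a_HI\le H\le b_HI$ with $a_H>0$, and
$$|H(t,x,\mu)-H(t',y,\nu)|\le L(|t-t'|^{1/2}+|x-y|+W_2(\mu,\nu)).$$
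\item[(A3)] $gg^*\ge\kappa^2I$.
\end{itemize}

\begin{thm}\label{main}
Assume {\rm(A0)--(A3)}. For every $s\ge0$, $\zeta\in L^2(\sF_s;K)$ and control $\bu$, Eq.~\eqref{eq} has a unique solution. If $f$ does not depend on the control, the solution is strong and unique in law. Two solutions with the same control satisfy
\begin{equation}\label{lip}
\mE\sup_{s\le t\le s+T}|x_t-x'_t|^2\le C_T\,\mE|\zeta-\zeta'|^2 .
\end{equation}
Moreover $\mE|x_t-x_{t'}|^2\le C|t-t'|$ for $|t-t'|\le1$.
\end{thm}

For the next result there is no control. Let $B^i$ be independent Brownian motions and $\zeta^i$ independent, identically distributed, $\sF_0$-measurable initial values in $K$. Let $\bar x^i$ solve \eqref{eq} with $s=0$ and data $(\zeta^i,B^i)$, and let $\mu_t$ be the law of $\bar x^i_t$. With $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$, consider
\begin{equation}\label{part}
\dif x^i_t+H(t,x^i_t,\mu^N_t)\partial\Pi(x^i_t)\dif t\ni f(t,x^i_t,\mu^N_t)\dif t+g(t,x^i_t,\mu^N_t)\dif B^i_t,\quad x^i_0=\zeta^i,\quad i\le N.
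\end{equation}

\begin{thm}\label{chaos}
Assume {\rm(A0)--(A3)} and let $K$ be bounded. Then \eqref{part} has a unique strong solution, and
$$\frac1N\sum_{i=1}^N\mE\sup_{t\le T}|x^i_t-\bar x^i_t|^2+\mE\sup_{t\le T}W_2^2(\mu^N_t,\mu_t)\le C_{T,K}\Big(N^{-2/m}+\frac{\log(1+N)}{\sqrt N}\Big).$$
\end{thm}

\subsection{Moment and occupation estimates}

\begin{lem}\label{mom}
There is $\delta_0\in(0,\kappa/4]$ with the following property. Let $r\le1$, and let $\tau\le\tau'\le\tau+r^2$ be finite stopping times. Suppose that on $[\tau,\tau']$
\begin{equation}\label{ito}
\dif x=b\,\dif t+\sigma\,\dif B-\sH\,\dif k,\qquad\dif k\in\partial\Pi(x)\dif t,
\end{equation}
with progressive coefficients such that $|b|\le L$, $|\sigma|\le L+1$ and $|\sH_t-G(x_t)|\le2\delta_0$. Here $G$ is an $\sF_\tau$-measurable $L$-Lipschitz field of symmetric matrices with spectrum in $[a_H,b_H]$. Then, for every $p\ge1$,
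\begin{equation}\label{momb}
\mE\big[(\var{k}_\tau^{\tau'}+\osc_{[\tau,\tau']}x)^p\,\big|\,\sF_\tau\big]\le C_p\,r^p .
\end{equation}
\end{lem}
\begin{proof}
By subdivision we may assume that $r$ is small. Let $a$ be the point nearest to $x_\tau$ with $\bar B(a,\kappa r)\subset K$, and put $A=G(x_\tau)^{-1}$. Let $\tau_1$ be the minimum of $\tau'$ and the exit time from $B(x_\tau,Mr)$, where $M\ge2$. Before $\tau_1$ we have $|A\sH-I|\le C(\delta_0+Mr)$. It\^o's formula and \eqref{ball} give
$$\dif|x-a|_A^2\le-\big(\kappa-CM(\delta_0+Mr)\big)r\,\dif\var{k}+CM\dif t+\dif(\text{martingale}).$$
If $CM(\delta_0+Mr)\le\kappa/2$, it follows that
$$\mE\Big[|x_{\tau_1}-a|_A^2+\frac{\kappa r}2\var{k}_\tau^{\tau_1}\,\Big|\,\sF_\tau\Big]\le CMr^2,\qquad P(\tau_1<\tau'\,|\,\sF_\tau)\le\frac{CM}{(M-1)^2}.$$
Fix $M$ so that the last bound is at most $1/2$, and then take $\delta_0$ and $r$ small. Restarting at $\tau_1$ and summing a geometric series, we get $\mE[\var{k}_\tau^{\tau'}|\sF_\tau]\le Cr$. The same holds from every stopping time in $[\tau,\tau']$. The energy inequality \cite[Ch.~VI]{DM} therefore bounds the $p$th conditional moment by $p!(Cr)^p$ for integer $p$. The BDG inequality then bounds the oscillation.
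\end{proof}

Until the end of Section 3.2, $g(t,x)$ and $H(t,x)$ are fixed deterministic coefficients that do not depend on the law. They satisfy (A1)--(A3), except that the H\"older constant of $H$ in time is some number $L'$. Constants other than $\delta_0$ may depend on $L'$.

A process \eqref{ito} on $[s,\infty)$ is \emph{admissible} if $|b|\le L$ and its \emph{defect}
$$\mathfrak d_t=|\sigma_t-g(t,x_t)|+|\sH_t-H(t,x_t)|$$
is at most $\delta_0$. Applying Lemma \ref{mom} with $G=H(\tau,\cdot)$ on short intervals, we see that admissible processes satisfy \eqref{momb} with $\tau'=\tau+r^2$, for all finite stopping times $\tau\ge s$ and all $r\le1$.

\emph{The scheme.} Let $0<\delta_*\le\delta_0$, and let $f(t,\omega,x)$ be progressive, bounded by $L$ and $L$-Lipschitz in $x$. Fix a finite $\delta_*/2$-net of the symmetric matrices with spectrum in $[a_H,b_H]$. The \emph{$\delta_*$-scheme} solves \eqref{ito} with $b=f(t,x_t)$, $\sigma=g(t,x_t)$ and a piecewise constant $\sH$. Initially, and whenever $|\sH-H(t,x_t)|$ reaches $\delta_*$, we reset $\sH$ to a net point nearest to $H(t,x_t)$.

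Between resets, $\sH^{-1/2}x$ solves an ordinary multivalued equation with Lipschitz coefficients and a potential whose domain has interior points. Such an equation has a unique solution, obtained by Picard iteration from the deterministic Skorokhod map; see \cite{C} and \cite[Ch.~4]{PR}. The resets do not accumulate: by Lemma \ref{mom}, $x$ would have a limit at an accumulation time, whereas $H(t,x_t)$ moves by at least $\delta_*/2$ between resets. So the scheme is admissible, with defect at most $\delta_*$. It also serves to continue a process that is admissible only up to a stopping time.

For $f=0$ we write $\Phi_{u,t}(y)$ for the scheme started from $y$ at time $u$. It is a jointly measurable function of $(u,t,y)$ and the increments of $B$ after $u$.

Call a continuous semimartingale $y=y_s+\int_s^\cdot\sigma\dif B+v$ \emph{regular} if $|\sigma|\le C$, $\sigma\sigma^*\ge cI$, and $\mE[\var{v}_\tau^{\tau+r^2}|\sF_\tau]\le Cr$ for all finite stopping times $\tau\ge s$ and $r\le1$. Admissible processes are regular. For a regular process there is a constant $M_0$ with
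\begin{equation}\label{stay}
P(\osc_{[\tau,\tau+r^2]}y\le M_0r\,|\,\sF_\tau)\ge1/2 .
\end{equation}
For a smooth convex function $\varphi$ with $|\nabla\varphi|\le\Lambda$, It\^o's formula gives
\begin{equation}\label{cvx}
\mE\Big[\int_\tau^{\tau+r^2}|D^2\varphi(y_t)|\,\dif t\,\Big|\,\sF_\tau\Big]\le C\Lambda r .
\end{equation}
If ellipticity holds only up to a stopping time, \eqref{cvx} holds with the integral stopped there.

\begin{lem}\label{occ}
Let $x$ be admissible and $R\le1$.
\begin{itemize}
\item[\rm(i)] For $\rho>0$, $\mE\int_s^{s+R^2}1_{\{\sd(x_t)\le\rho\}}\dif t\le C\rho R$.
\item[\rm(ii)] Divide $[s,s+R^2]$ into intervals of length $r^2$. The expected number of those in which $\sd(x_t)\le2r$ at some time is at most $CR/r$.
\item[\rm(iii)] Let $0<\beta\le\rho\le1$. Let $q(t,y)\in[0,1]$ be a Borel function that vanishes unless $y\in K$ and $\beta/2\le\sd(y)\le\rho$. If $\int_{B(y,\beta)}q(t,y')\dif y'\le\lambda\beta^m$ for all $t,y$, then
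$$\mE\int_s^{s+1}q(t,x_t)\dif t\le C\rho\,\lambda^{1/(m+1)}.$$
\end{itemize}
\end{lem}
\begin{proof}
(i) We may assume $K\ne\mR^m$ and $\rho\le\kappa/8$. The signed distance to $\partial K$, negative inside $K$, is convex and $1$-Lipschitz. Let $\psi$ be its mollification at scale $\rho$. If $y\in K$ and $\sd(y)\le\rho$, then $|\psi(y)|\le2\rho$. Comparison with the point $a$ of (A0)(i) also gives $|\nabla\psi(y)|\ge\kappa/2$. Apply \eqref{cvx} to $\chi\circ\psi$, where $\chi$ is smooth, convex and increasing, $\chi'\le C$, and $\chi''\ge1/\rho$ on $[-2\rho,2\rho]$.

(ii) Let $\tau$ be the first such time in a given interval. By \eqref{stay}, with conditional probability at least $1/2$ we have $\sd(x)\le(2+M_0)r$ throughout $[\tau,\tau+r^2]$. These time intervals overlap at most twice. Now use (i) on $[s,s+2R^2]$.

(iii) We use Krylov's estimate \cite[Ch.~2, \S2]{Kr}. For an It\^o process $y$ with bounded coefficients and uniformly elliptic diffusion, it bounds $\mE\int q(t,y_t)\dif t$, taken up to time $1$ and up to the exit from a unit ball, by $C$ times the $L^{m+1}$ norm of $q$ on that cylinder.

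Whenever $x$ enters $\{\beta/2\le\sd\le\rho\}$, at a time $\tau$, follow it until $\tau+\beta^2$ or its exit from $B(x_\tau,\beta/4)$. Then wait for the next entrance. On each such stretch, $x$ has a drift bounded by $C/\beta$, by \eqref{dec} and (A0). After Brownian scaling, the conditional expectation of $\int q\,\dif t$ over the stretch is at most $C\beta^2\lambda^{1/(m+1)}$. Its conditional expected duration is at least $c\beta^2$. The stretches lie in $\{\sd\le2\rho\}$, so those starting before $s+1$ have expected total duration at most $C\rho$, by (i).
\end{proof}

\begin{lem}\label{plane}
Let $y$ be a regular process in $\mR^2$. There is $\eta\in(0,1/2]$, depending only on its regularity constants, such that $\mE\int_s^{s+1}1_{\{|y_t|\le\rho\}}\dif t\le C\rho^{1+\eta}$ for all $\rho>0$.
\end{lem}
\begin{proof}
Apply \eqref{cvx} to $\sqrt{\lambda^2+|y|^2}$ and let $\lambda\to0$. This gives $\mE[\int_\tau^{\tau+r^2}|y_t|^{-1}\dif t\,|\,\sF_\tau]\le Cr$. Put
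$$\Theta(\rho)=\mE\int_s^\infty e^{s-t}1_{\{|y_t|\le\rho\}}\dif t,\qquad U(\rho)=\int_0^\rho\frac{\Theta(\lambda)}{\lambda^2}\dif\lambda=\mE\int_s^\infty e^{s-t}\Big(\frac1{|y_t|}-\frac1\rho\Big)_+\dif t .$$
Then $U\le C$. For $\rho\le1$, let $\tau_1$ be the first time that $|y|\le\rho$, and let $\tau_{i+1}$ be the first such time at or after $\tau_i+\rho^2$. Put $\Sigma=\sum_i\mE e^{s-\tau_i}$ and $M=M_0+1$. The first estimate gives $U(\rho)\le C\rho\Sigma$, and \eqref{stay} gives $\Theta(M\rho)\ge c\rho^2\Sigma$. Hence
$$U(\rho)\le C\,\Theta(M\rho)/\rho\le C\big(U(2M\rho)-U(\rho)\big),$$
that is, $U(\rho)\le\frac C{C+1}U(2M\rho)$. Iteration gives $U(\rho)\le C\rho^\eta$. Finally $\Theta(\rho)\le2\rho\,U(2\rho)$.
\end{proof}

\begin{lem}\label{nonflat}
There is $\eta\in(0,1/2]$ such that every admissible $x$ satisfies
$$\mE\int_s^{s+1}1_{\{x_t\text{ is not }(\rho,\theta)\text{-flat}\}}\dif t\le C\theta^{-2m}\rho^{1+\eta}.$$
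\end{lem}
\begin{proof}
Cover the unit sphere by $C\theta^{1-m}$ caps of radius $\kappa\theta/20$. If $x_0$ is not flat, there are normals $n,n'$ at points within distance $\rho$ of $x_0$ with $|n-n'|>\theta$. With $a$ as in (A0)(i), both have inner product at least $\kappa/2$ with $x_0-a$. So $|n+n'|\ge\kappa$. The normals therefore lie in caps $\Gamma_1,\Gamma_2$ whose centres satisfy $|n_1\pm n_2|\ge0.9\kappa\theta$.

Fix such a pair of caps. Let $\psi_i$ be the mollification at scale $\rho$ of
$$x\longmapsto\sup\{\langle n,x-y\rangle:\ y\in\partial K,\ n\in\Gamma_i\text{ a normal at }y\}.$$
At the points $x_0$ that gave rise to this pair, $|\psi_1|,|\psi_2|\le2\rho$. Moreover $\psi_i-\langle n_i,\cdot\rangle$ is convex and $\kappa\theta/20$-Lipschitz.

Let $G$ be the Gram matrix of $n_1,n_2$. Then $G^{-1/2}$ has operator norm at most $2/(\kappa\theta)$. The differential of $\Psi=G^{-1/2}(\psi_1,\psi_2)^*$ is thus within $1/2$, in operator norm, of a matrix with orthonormal rows. Apply \eqref{cvx} to $\psi_i-\langle n_i,\cdot\rangle$ to get $\mE[\int_\tau^{\tau+r^2}|D^2\Psi(x_t)|\dif t\,|\,\sF_\tau]\le Cr$. So $\Psi(x_t)$ is a regular process in $\mR^2$, with constants independent of $\rho$ and $\theta$.

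By Lemma \ref{plane}, its expected time in $\{|\Psi|\le C\rho/\theta\}$ is at most $C(\rho/\theta)^{1+\eta}$. Sum over the $C\theta^{2-2m}$ pairs of caps.
\end{proof}

\subsection{The stability estimate}

Let $X,Y$ be admissible and driven by the same Brownian motion. Primes denote the coefficients and the reflection term of $Y$. Put
$$z=Y-X,\qquad A_t=H(t,X_t)^{-1},\qquad\mathfrak e_t=\mathfrak d_t+\mathfrak d'_t+(|b_t-b'_t|-L|z_t|)_+ .$$
We measure the growth of $z$ by
$$\cG[\tau,\tau']=\sup_{\tau\le t\le t'\le\tau'}\big(|z_{t'}|^2_{A_{t'}}-|z_t|^2_{A_t}\big).$$
It is nonnegative and subadditive over adjacent intervals.

\begin{prop}\label{key}
There is $R_0>0$ such that the following holds for $R\le R_0$. Let $\vs$ be a stopping time with values in $[s,s+R^2]$. Let $w\ge0$ be a continuous nondecreasing adapted process with $\mathfrak e\le w$ on $[s,\vs)$. Then $\mE\cG[s,\vs]\le CR^{1/2}\mE(|z_s|^2+w_\vs^2)$. In particular,
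\begin{equation}\label{stab}
\mE\sup_{[s,\vs]}|z|^2\le C\,\mE|z_s|^2+CR^{1/2}\,\mE w_\vs^2 .
\end{equation}
\end{prop}

Fix $\delta_*\in(0,\delta_0]$; no constant will depend on it. We shall prove the following property by induction on scales.
\begin{itemize}
\item[${\sf P}(R)$:] On every stochastic basis, for all $s$, $X$, $Y$, $\vs$ as above and every constant $\delta\ge\delta_*$: if $|z|\le\delta$ and $\mathfrak e\le\delta$ on $[s,\vs)$, then $\mE\cG[s,\vs]\le\delta^2R^{1/2}$.
\end{itemize}

\begin{lem}\label{double}
Suppose that $R$ is below a suitable constant and that ${\sf P}(R)$ holds. Then, in the setting of Proposition \ref{key},
$$\mE\big[\cG[s,\vs]\,\big|\,\sF_s\big]\le CR^{1/2}\,\mE\big[|z_s|^2+w_\vs^2+\delta_*^2\,\big|\,\sF_s\big].$$
\end{lem}
\begin{proof}
Since ${\sf P}(R)$ concerns all bases, it remains true after conditioning on an event of $\sF_s$. It then holds conditionally from a stopping time with countably many values. Approximating from the right and using monotone convergence, we extend it to any stopping time. Likewise it suffices to prove the lemma without conditioning.

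Replace $w$ by $w\vee\delta_*$. Put $W=|z_s|\vee w_\vs$ and $\lambda_j=(2b_H/a_H)^{j/2}\delta_*$ for $j\ge0$. Define
$$\tau_j=\vs\wedge\inf\{t\ge s:|z_t|\vee w_t\ge\lambda_j\},\qquad p_j=P(\tau_j<\vs).$$
Then $\tau_0=s$, and ${\sf P}(R)$ gives $\mE\cG[\tau_j,\tau_{j+1}]\le\lambda_{j+1}^2R^{1/2}p_j$.

If $\tau_{j+1}<\vs$ and $W<\lambda_j$, then $|z|$ moves from $\lambda_j$ to $\lambda_{j+1}$ on $[\tau_j,\tau_{j+1}]$. In that case $\cG[\tau_j,\tau_{j+1}]\ge\lambda_{j+1}^2/(2b_H)$. Hence
$$p_{j+1}\le P(W\ge\lambda_j)+2b_HR^{1/2}p_j .$$
Multiply by $\lambda_{j+1}^2$ and take partial sums. For small $R$ this yields $\sum_j\lambda_j^2p_j\le C\mE W^2$. Subadditivity of $\cG$ finishes the proof.
\end{proof}

The next lemma is deterministic. It says that a nonexpansive motion which fixes a hyperplane frame can only shorten the remaining component of a vector. In particular, it cannot reverse that component.

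\begin{lem}\label{frame}
Let $e_1,\dots,e_m$ be an orthonormal basis of a Euclidean space. Let $\delta>0$, let $\omega>0$ be small, and put $\ell=\delta/\omega$. Let $u\le t_0<\dots<t_n$. Let $X$, $Y$ and $p_i^\pm$ $(i<m)$ be continuous paths on $[u,t_n]$ such that $p_i^\pm(u)=X_u\pm\ell e_i$ and $z=Y-X$ satisfies $|z|\le C\delta$. Put $v_i=(p_i^+-p_i^-)/(2\ell)$. Assume:
\begin{itemize}
\item[\rm(F1)] the squared distance between any two of these paths increases by at most $\omega\delta^2$ over any subinterval;
\item[\rm(F2)] $|v_i(t_j)-e_i|\le\omega^2$ for all $i,j$.
\end{itemize}
Then $\sum_{j=1}^n|z_{t_j}-z_{t_{j-1}}|\le C\delta(1+n\sqrt\omega)$.
\end{lem}
\begin{proof}
Apply (F1) to $p_i^+,p_i^-$ on $[u,t]$ and on $[t,t_n]$. With (F2), this gives $\ell^2|v_i(t)|^2=\ell^2+O(\delta^2)$ for all $t$.

Let $c_i=(p_i^++p_i^-)/2$, and let $\Upsilon$ be $X$ or $Y$. Then
$$|\Upsilon-p_i^\pm|^2=|\Upsilon-c_i|^2\mp2\ell\langle\Upsilon-c_i,v_i\rangle+\ell^2|v_i|^2 .$$
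Apply (F1) on $[u,t]$ with both signs. We find that $|\Upsilon-c_i|\le C\delta$, and that $\langle\Upsilon-c_i,v_i\rangle$ stays within $C\delta^2/\ell$ of its initial value. Subtracting the two cases gives
\begin{equation}\label{tan}
\langle z_t,v_i(t)\rangle=\langle z_u,e_i\rangle+O(\omega\delta).
\end{equation}
For $i\ne i'$ we have $p_i^+-p_{i'}^\pm=\ell(v_i\mp v_{i'})+O(\delta)$. So (F1) gives $|v_i\mp v_{i'}|\le\sqrt2+C\omega$, whence $|\langle v_i,v_{i'}\rangle|\le C\omega$.

Let $D_t=\det(v_1(t),\dots,v_{m-1}(t),z_t)$ in the basis $(e_i)$. Its square is a Gram determinant, so
$$D_t^2=|z_t|^2-\sum_{i<m}\langle z_u,e_i\rangle^2+O(\omega\delta^2).$$
By (F1) for $X,Y$, we get $|D_{t'}|\le|D_t|+C\sqrt\omega\,\delta$ for $t\le t'$. Since $D$ is continuous, it stays within $C\sqrt\omega\,\delta$ of the monotone function $\underline D_t={\rm sgn}(D_u)\min_{[u,t]}|D|$. Now (F2) and \eqref{tan} give
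$$z_{t_j}=\sum_{i<m}\langle z_u,e_i\rangle e_i+\underline D_{t_j}e_m+O(\sqrt\omega\,\delta),$$
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
By Lemma \ref{double}, it suffices to prove ${\sf P}(R)$ for $R\le R_0$, with $R_0$ independent of $\delta_*$, and then let $\delta_*\to0$. Let $X,Y,\vs,\delta$ be as in ${\sf P}(R)$. We stop $z$ at $\vs$, but not $X$, $Y$ or $A$.

\medskip\noindent{\bf Step 1: a dyadic expansion.}
Write $z\otimes z=z_s\otimes z_s+Z+S$, where $Z_s=S_s=0$, both processes are stopped at $\vs$, and
$$\dif Z=z\otimes(\sH\dif k-\sH'\dif k')+(\sH\dif k-\sH'\dif k')\otimes z .$$
The remainder $S$ is an It\^o process whose coefficients are bounded by $C\delta^2$. Before $\vs$, both $A\sH$ and $A\sH'$ equal $I+O(\delta)$. Also $\langle z,\dif k-\dif k'\rangle\le0$. Hence
$$\langle A_t,\dif Z_t\rangle\le C\delta^2(\dif\var{k}+\dif\var{k'}).$$
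Put $\bar t=s+R^2$, and take oscillations and variations on $[s,\bar t]$. Replacing the metric by $A_{\bar t}$ at both ends of an interval, we obtain
\begin{equation}\label{G1}
\cG[s,\vs]\le C\delta^2(\osc A+\var{k}+\var{k'})+C\osc S+2\sup_{t'\le\bar t}\Big|\int_s^{t'}\langle A_{\bar t}-A_t,\dif Z_t\rangle\Big| .
\end{equation}
The first two terms have expectation at most $C\delta^2R$, by \eqref{momb}.

Let $\cD_j$ be the partition of $[s,\bar t]$ into $2^j$ intervals of length $r_j^2$, where $r_j=2^{-j/2}R$. For any continuous path $\tilde Z$ of finite variation, repeated bisection gives
$$\int_s^{\bar t}\langle A_{\bar t}-A_t,\dif\tilde Z_t\rangle=\sum_{j\ge1}\ \sum_{I}\langle\Delta_{I'}A,\Delta_I\tilde Z\rangle .$$
Here $I\in\cD_j$ runs over the left halves of the members of $\cD_{j-1}$, and $I'$ is the corresponding right half. The remainder tends to zero because $A$ is continuous.

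Take $\tilde Z=Z_{\cdot\wedge t'}$. Then $|\Delta_I\tilde Z|\le|\Delta_IZ|$, except for at most one $I$ at each level. By \eqref{momb} with $p=4$, we have $\|\max_{I'\in\cD_j}|\Delta_{I'}A|\|_2\le C2^{j/4}r_j$. Also $\|\sup|Z|\|_2\le C\delta^2$. So the exceptional terms contribute at most $C\delta^2R$ to the expectation of \eqref{G1}. For the other terms, condition at the common endpoint of $I$ and $I'$. This gives
\begin{equation}\label{G2}
\mE\cG[s,\vs]\le C\delta^2R+C\sum_{j\ge1}r_jV_j,\qquad V_j=\mE\sum_{I\in\cD_j}|\Delta_IZ| .
\end{equation}
Trivially,
\begin{equation}\label{Va}
V_j\le\mE\var{Z}\le C\delta R .
\end{equation}
If $\delta\ge R$, this yields $\mE\cG[s,\vs]\le C\delta^2R\le\delta^2R^{1/2}$ for small $R_0$. In particular, ${\sf P}(R)$ holds for $R\le\delta_*\wedge R_0$.

It remains to prove ${\sf P}(R)$ under the hypothesis that ${\sf P}(R')$ holds for all $R'\le R/2$. We may assume $\delta<R$. We will show that
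\begin{equation}\label{goal}
\mE\cG[s,\vs]\le C\delta^2R\log(1/R),
\end{equation}
which suffices if $R_0$ is small.

\medskip\noindent{\bf Step 2: removing the drift.}
Put $\vartheta=1_{[s,\vs)}\sigma^*(\sigma\sigma^*)^{-1}b$. Pass to the measure under which $B+\int\vartheta\,\dif t$ is a Brownian motion. The two measures differ by at most $CR$ in total variation, and $\cG[s,\vs]\le C\delta^2$. So this change is harmless for \eqref{goal}.

On $[s,\vs)$ the new drift of $X$ is zero. The new drift of $Y$ is $b'-b+(\sigma-\sigma')\vartheta=O(\delta)$. Both processes remain admissible when $R_0$ is small. After multiplying $\delta$ by a constant, we may therefore assume that $|b|+|b'|\le\delta\le CR_0$ on $[s,\vs)$.

\medskip\noindent{\bf Step 3: the borderline bound.}
We claim that, for $0<\lambda\le1$,
\begin{equation}\label{int}
\mE\int_s^\vs1_{\{\sd(X_t)>\lambda,\ \sd(Y_t)>\lambda\}}\dif\var{Z}_t\le C\delta^2R/\lambda .
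\end{equation}
On $\{\sd>\lambda\}\cap K$, the function $\Pi$ agrees with a convex $C/\lambda$-Lipschitz function $\varphi$ on $\mR^m$, namely the supremum of its supporting affine functions at points of that set. By Lemma \ref{occ}(iii), $X$ and $Y$ spend no time in Lebesgue null subsets of ${\rm Int}\,K$. So, on the set in \eqref{int},
$$\dif\var{Z}\le C\delta|\nabla\varphi(X)-\nabla\varphi(Y)|\dif t+C\delta^2\dif\var{k'} .$$
For mollifications $\varphi_n$ of $\varphi$,
$$|\nabla\varphi_n(X)-\nabla\varphi_n(Y)|\le\delta\int_0^1|D^2\varphi_n(X+\alpha z)|\dif\alpha .$$
Since $\delta$ is small, $(1-\alpha)X+\alpha Y$ is uniformly elliptic up to $\vs$. Now \eqref{cvx} and Fatou's lemma prove \eqref{int}.

By Lemma \ref{occ}(ii), the expected number of $I\in\cD_j$ in which $X$ or $Y$ comes within distance $r_j$ of $\partial K$ is at most $CR/r_j$. On these intervals use
$$|\Delta_IZ|\le C\delta^2+\delta^{-2}|\Delta_IS|^2,\qquad\mE\sum_{I\in\cD_j}|\Delta_IS|^2\le C\delta^4R^2 .$$
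On the others use \eqref{int}. This gives
\begin{equation}\label{Vb}
r_jV_j\le C\delta^2R .
\end{equation}

With $\eta$ from Lemma \ref{nonflat}, put $\gamma=\eta/((2m+6)(3m+23))$. In the remaining steps we prove
\begin{equation}\label{Vc}
r_jV_j\le C\delta^2r_j^\gamma\qquad\text{whenever }r_j\le R^{1/\gamma}.
\end{equation}
There are only $C\log(1/R)$ other levels. Thus \eqref{G2}, \eqref{Vb} and \eqref{Vc} imply \eqref{goal}.

\medskip\noindent{\bf Step 4: reduction to one block.}
Fix $j$ with $r=r_j\le R^{1/\gamma}$. Let $\eps\in[r^\gamma,2r^\gamma)$ be a power of $2$, and put
$$h=r/\eps,\qquad\theta=\eps^{3m+23},\qquad\rho=h/\theta^2,\qquad\beta=\eps^2h,\qquad\ell=\delta/\eps^4 .$$
For small $R_0$, the number $\eps$ is as small as we wish, and
\begin{equation}\label{par}
\sqrt2\,h\le R/2,\qquad h\le\rho\le\rho^{1/2}\le\rho^\eta\le r^\eta\theta^{-3}\le\theta^{2m+3}.
\end{equation}
Estimate \eqref{Vc} follows from $V_j\le C\delta^2/h$. If $\delta\ge h$, this is a consequence of \eqref{Va}. So assume $\delta<h$. Then $\ell/\rho$ and $\theta\ell/\beta$ are small.

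A \emph{block} is a dyadic subinterval of $[s,\bar t]$ of length $h^2$. It consists of $\eps^{-2}$ members of $\cD_j$. Call it \emph{near} if $\sd(X)\le2h$ at some time in it. The expected number of near blocks is at most $C/h$. By \eqref{int}, the other blocks contribute at most $C\delta^2/h$ to $V_j$. Inside near blocks we use
$$|\Delta_IZ|\le2\delta|\Delta_Iz|+\delta^2\eps^2+\delta^{-2}\eps^{-2}|\Delta_IS|^2 .$$
The last two terms contribute at most $C\delta^2/h$, since $h\le\eps^2$. It remains to show that
\begin{equation}\label{near}
\mE\sum_{I\subset\text{near blocks}}|\Delta_Iz|\le C\delta/h .
\end{equation}

For $u\in[s,\bar t]$, put $\vs_u=\vs\wedge(u+2h^2)$. Let $\mathcal B_u$ be the event that $u<\vs$ and that $\sum|\Delta_Iz|>C_1\delta$, where the sum is over $I\in\cD_j$ contained in $[u,\vs_u]$. The constant $C_1$ is fixed in Step 5. There and in Step 6 we prove
\begin{equation}\label{bad}
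\int_s^{\bar t}P\big(\mathcal B_u,\ \sd(X_u)\le h/\eps\big)\dif u\le C\eps^2h .
\end{equation}

Let us deduce \eqref{near}. Call a near block \emph{bad} if the sum of $|\Delta_Iz|$ over it exceeds $(C_1+2)\delta$. Suppose a block other than the first is bad, and let $u$ lie in the preceding block. Then $\mathcal B_u$ occurs. Moreover, either $\sd(X_u)\le h/\eps$ or $\osc_{[u,u+2h^2]}X\ge h/(2\eps)$. By \eqref{momb} with $p\ge2+1/\gamma$, the latter event has probability at most $C\eps^p\le C\eps^2h$. So the expected number of bad blocks is at most $1+C\eps^2/h$. Each contributes at most $2\delta\eps^{-2}$, and each other near block contributes at most $C\delta$. This proves \eqref{near}.

\medskip\noindent{\bf Step 5: attaching a frame.}
By Lemmas \ref{occ}(i) and \ref{nonflat}, the expected time during which $\sd(X_u)<\beta$ or $X_u$ is not $(\rho,\theta)$-flat is at most
$$C\beta+C\theta^{-2m}\rho^{1+\eta}\le C\eps^2h .$$
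Partition $\mR^m$ into congruent cubes of diameter $\beta/2$. Call a cube $Q$ \emph{good} if it contains a $(\rho,\theta)$-flat point $x_0$ with $\beta\le\sd(x_0)\le h/\eps$. Good cubes lie in $K\cap\{\beta/2\le\sd\le2h/\eps\}$. In \eqref{bad}, only the times at which $X_u$ lies in a good cube remain to be considered.

For each good cube, fix such an $x_0$ and a normal $n_0$ at a boundary point nearest to $x_0$. Given $u$, put $A^0=H(u,x_0)^{-1}$, and write $\langle\cdot,\cdot\rangle_0$ and $|\cdot|_0$ for the associated inner product and norm. By Gram--Schmidt, choose an $A^0$-orthonormal basis $e_1,\dots,e_m$, Borel in $u$, such that $\langle e_i,n_0\rangle=0$ for $i<m$. For $x\in Q$ and $i<m$, Lemma \ref{flat}(i) shows that $x\pm\ell e_i\in K$. Using the driftless $\delta_*$-scheme, define
$$p_i^\pm(t)=\Phi_{u,t}(x\pm\ell e_i),\qquad v_i(t)=\frac{p_i^+(t)-p_i^-(t)}{2\ell}.$$
Let $\mathcal T_u$ be the set of endpoints of $\cD_j$ in $[u,u+2h^2]$. It has at most $3\eps^{-2}$ elements. Put
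$$q(u,x)=1\wedge\Big(\eps^{-16}\sum_{i<m}\sum_{t\in\mathcal T_u}\mE|v_i(t)-e_i|_0^2\Big),$$
and let $q=0$ outside the good cubes.

Now condition on $\sF_u$, on the event $\{u<\vs,\ X_u\in Q\}$, and take $x=X_u$. Let $\Upsilon,\Upsilon'$ be any two of the processes $X,Y,p_i^\pm$, and put $y=\Upsilon'-\Upsilon$. They are admissible and $|y_u|\le C\ell$. Their discrepancy $\mathfrak e$ is at most $C\delta$ on $[u,\vs_u)$, by Step 2. By \eqref{par} and the induction hypothesis, Lemma \ref{double} applies at scale $\sqrt2\,h$. It gives $\mE[\cG_y|\sF_u]\le C\ell^2h^{1/2}$, where $\cG_y$ is the growth of this pair on $[u,\vs_u]$.

We pass to the fixed metric $A^0$. The matrix $H(t,\Upsilon_t)^{-1}-A^0$ is bounded, and its supremum over $[u,u+2h^2]$ has conditional expectation at most $C(h+\ell)$. Also $|y_t|^2\le C(\ell^2+\cG_y)$. Hence
\begin{equation}\label{fix}
\mE\Big[\sup_{u\le t\le t'\le\vs_u}\big(|y_{t'}|_0^2-|y_t|_0^2\big)\,\Big|\,\sF_u\Big]\le C\ell^2(h^{1/2}+\ell)\le C\theta\ell^2 .
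\end{equation}

Apply Lemma \ref{frame} in the metric $A^0$, with $\omega=\eps^4$, at the times in $\mathcal T_u\cap[u,\vs_u]$. Here $n\sqrt\omega\le3$. So we can fix $C_1$ such that (F1) and (F2) together exclude $\mathcal B_u$. By \eqref{fix}, (F1) fails with conditional probability at most $C\theta\eps^{-12}$. The increments of $B$ after $u$ are independent of $\sF_u$, so (F2) fails with conditional probability at most $q(u,X_u)$. Thus, when $X_u$ is in a good cube,
\begin{equation}\label{cond}
P(\mathcal B_u\,|\,\sF_u)\le q(u,X_u)+C\theta\eps^{-12}.
\end{equation}

\medskip\noindent{\bf Step 6: most frames do not rotate.}
Fix a good cube $Q$, a time $u$, a time $t\in\mathcal T_u$ and an index $i<m$. For $y\in K$ with $|y-x_0|\le\rho/8$, put
$$\phi(y)=\mE\langle\Phi_{u,t}(y)-y,e_i\rangle_0=-\mE\int_u^t\langle A^0\sH\,\dif k,e_i\rangle ,$$
where $\sH$ and $k$ now belong to the scheme started at $y$.

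While this scheme stays in $B(x_0,\rho/4)$, we have $|A^0\sH-I|\le C\rho$ and Lemma \ref{flat}(ii) applies. If it leaves the ball, its oscillation is at least $\rho/8$. By \eqref{momb}, that event contributes at most $Ch^2/\rho$. Therefore
$$|\phi(y)|\le C(\theta+\rho)h+\frac{Ch^2}{\theta\rho}+\frac{Ch^2}\rho\le C\theta h .$$

For deterministic $x\in Q$, the proof of \eqref{fix} applies to $p_i^+,p_i^-$ on all of $[u,u+2h^2]$. It gives $\mE|v_i(t)|_0^2\le1+C\theta$. Consequently,
\begin{align*}
\mE|v_i(t)-e_i|_0^2&=\mE|v_i(t)|_0^2-1-2\,\mE\langle v_i(t)-e_i,e_i\rangle_0\\
&\le C\theta-\frac{\phi(x+\ell e_i)-\phi(x-\ell e_i)}\ell .
\end{align*}
Integrate over $x\in Q$. The two terms containing $\phi$ cancel, except on the symmetric difference of $Q+\ell e_i$ and $Q-\ell e_i$. That set has volume at most $C(\ell/\beta)|Q|$. Hence
$$\frac1{|Q|}\int_Q\mE|v_i(t)-e_i|_0^2\,\dif x\le C\theta+\frac{C\theta h}\beta\le C\theta\eps^{-2}.$$
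So the mean of $q(u,\cdot)$ over every cube is at most $C\theta\eps^{-20}=C\eps^{3(m+1)}$. Lemma \ref{occ}(iii) now gives
$$\mE\int_s^{\bar t}q(u,X_u)\dif u\le C(h/\eps)\eps^3=C\eps^2h .$$
By Lemma \ref{occ}(i), the expected time spent in good cubes is at most $Ch/\eps$. So the last term of \eqref{cond} contributes at most $C\theta\eps^{-13}h\le C\eps^2h$. This proves \eqref{bad}, hence \eqref{Vc} and \eqref{goal}.

No constant in the argument depends on $\delta_*$ or $R_0$. We choose $R_0$ last, and the induction is complete.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step 1: coefficients independent of the law.}
Let $g,H$ be as in Section 3.1, and let $f(t,\omega,x)$ be as in the definition of the scheme. Two solutions with the same initial value have $\mathfrak e=0$. They therefore coincide, by \eqref{stab} on successive intervals.

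For existence, let $(x^n,k^n)$ be the $1/n$-scheme, for large $n$. For $x^n$ and $x^{n'}$ we have $\mathfrak e\le1/n+1/n'$. By \eqref{stab}, $x^n$ converges in $L^2$, uniformly on bounded intervals, to a continuous adapted process $x$. The drift and stochastic integrals converge as well. Hence $v^n=\int\sH^n\dif k^n$ converges to a continuous adapted process $v$. Pass to a subsequence along which these convergences are almost sure.

By \eqref{momb} and Fatou's lemma, on each bounded interval the variations of $k^n$ are almost surely bounded along a further subsequence, which may depend on $\omega$. So $v$ has locally finite variation. By the Helly--Bray theorem, along that subsequence $k^n$ converges to $k=\int H(t,x_t)^{-1}\dif v_t$, and the inequalities defining $\dif k^n\in\partial\Pi(x^n)\dif t$ pass to the limit. Thus $(x,k)$ is a solution. If $f$ is deterministic, this solution is a limit of fixed nonanticipative functions of $(\zeta,B)$.

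\medskip\noindent{\bf Step 2: the fixed point.}
Let $C_*^2$ be the constant in Lemma \ref{mom} for $p=2$, and put $L'=L(1+C_*)$. Choose a small $R\le R_0$ with $L'R\le\delta_0/8$. Let $\mathcal M$ be the set of curves $\nu$ in $\sP_2(K)$ that start at time $s$ from the law of $\zeta$, are constant after $s+R^2$, and satisfy
$$W_2(\nu_t,\nu_{t'})\le C_*|t-t'|^{1/2}.$$
This set is complete for the uniform distance.

For $\nu\in\mathcal M$, the matrix $H(t,x,\nu_t)$ has H\"older constant $L'$ in time. So Step 1 solves \eqref{eq} with $\mu$ replaced by $\nu$. Call the solution $x^\nu$. Lemma \ref{mom} with $G=H(s,\cdot,\nu_s)$ shows that the curve of its laws, stopped at $s+R^2$, belongs to $\mathcal M$.

For $\nu,\nu'\in\mathcal M$, put $W=\sup_tW_2(\nu_t,\nu'_t)\le2C_*R$. Relative to the coefficients frozen at $\nu$, the process $x^{\nu'}$ has defect at most $2LW\le\delta_0$, and $\mathfrak e\le3LW$. By \eqref{stab},
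$$\mE\sup_{[s,s+R^2]}|x^\nu-x^{\nu'}|^2\le CR^{1/2}W^2 .$$
For small $R$ the map is a contraction, and its fixed point gives a solution on $[s,s+R^2]$.

Conversely, let $x$ be any solution. Its curve of laws $\mu$ is $W_2$-continuous. As long as $t\le s+R^2$ and $LW_2(\mu_t,\mu_s)\le\delta_0$, Lemma \ref{mom} applies with $G=H(s,\cdot,\mu_s)$. It improves this bound to $LC_*R\le\delta_0/8$. By continuity the lemma applies on the whole interval, so the stopped curve belongs to $\mathcal M$. It is therefore the fixed point, and Step 1 gives uniqueness.

Since $R$ does not depend on $s$, $\zeta$ or $\bu$, we can iterate. Lemma \ref{mom} gives the time regularity. In the uncontrolled case, the last sentence of Step 1 shows that the solution is strong. It also shows that the map on $\mathcal M$ depends only on the law of $\zeta$, which gives uniqueness in law.

\medskip\noindent{\bf Step 3: stability.}
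It suffices to prove \eqref{lip} for $T=R^2$. Put $\mathcal E=\|\sup_{[s,s+R^2]}|x-x'|\|_2$. Lemma \ref{mom} gives $\mathcal E\le\|\zeta-\zeta'\|_2+2C_*R$, which is enough if $L\|\zeta-\zeta'\|_2>\delta_0/4$. Otherwise $2L\mathcal E\le\delta_0$. Then, on this interval, $x'$ is admissible for the coefficients frozen at the laws of $x$, and $\mathfrak e\le3L\mathcal E$. So \eqref{stab} gives $\mathcal E^2\le C\|\zeta-\zeta'\|_2^2+CR^{1/2}\mathcal E^2$, and the last term can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
System \eqref{part} is an equation in $\mR^{mN}$ without law dependence. Its potential is $\sum_i\Pi(x^i)$, and its oblique and diffusion matrices are block diagonal. It satisfies (A0)--(A3), with constants depending on $N$. So Theorem \ref{main} gives well-posedness.

Let $\bar\mu^N_t$ be the empirical measure of the $\bar x^i_t$, and put $\varepsilon_N=\mE\sup_{t\le T}W_2^2(\bar\mu^N_t,\mu_t)$. For a probability measure on a bounded set, \cite[Theorem 1]{FG} bounds the expected squared $W_2$ distance to the empirical measure of $N$ independent samples by
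$$C\big(N^{-2/m}+N^{-1/2}\log(1+N)\big).$$
Changing one sample changes this squared distance by at most $({\rm diam}\,K)^2/N$. By McDiarmid's inequality \cite{M}, taking the maximum over a time grid of mesh $N^{-2}$ adds at most $C_{T,K}(N^{-1}\log(1+N))^{1/2}$. By \eqref{momb} with $p=4$, the oscillations between grid points add at most $C_T/N$. So $\varepsilon_N$ obeys the bound in the theorem.

Freeze the coefficients at $(\mu_t)$. Put $W_t=\sup_{t'\le t}W_2(\mu^N_{t'},\mu_{t'})$, and let $\tau$ be the first time that $2LW_t\ge\delta_0$. Each $x^i$, continued after $\tau$ by the scheme, is admissible in dimension $m$. The pair $(\bar x^i,x^i)$ has $\mathfrak e\le3LW$ before $\tau$. Put $t_n=T\wedge nR^2$ and
$$\mathcal E_n=\frac1N\sum_i\mE\sup_{t\le t_n\wedge\tau}|x^i_t-\bar x^i_t|^2 .$$
Then $\mE W^2_{t_n\wedge\tau}\le2\mathcal E_n+2\varepsilon_N$. Applying \eqref{stab} on the event $\{\tau>t_n\}$ gives
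$$\mathcal E_{n+1}\le C\mathcal E_n+CR^{1/2}(\mathcal E_{n+1}+\varepsilon_N),$$
with $C$ independent of $N$. For small $R$ we conclude that $\mathcal E_n\le C_T\varepsilon_N$ for all $n$. Finally, $P(\tau\le T)\le C\mE W^2_{T\wedge\tau}\le C_T\varepsilon_N$. Since $K$ is bounded, the stopping time can be removed.
\end{proof}

\begin{exa}
Let $K$ be any convex body and $\Pi$ its indicator function. Put
$$H(x,\mu)=I+{\rm Cov}(\mu)+{\rm diag}(|x_1|,\dots,|x_m|),\qquad g=\sqrt{2H},$$
and let $f$ be Lipschitz. Then (A0)--(A3) hold, and the reflection is conormal. Theorems \ref{main} and \ref{chaos} apply, although $H$ depends on the law and need not be differentiable on $K$.
\end{exa}

\begin{exa}
For $\lambda>0$, let $\Pi(x)=-\lambda\sum_{i<j}\log(x_j-x_i)$ on $\{x_1<\dots<x_m\}$, and $\Pi=\infty$ elsewhere. This is the electrostatic potential of \cite{CL}. Its domain is a cone and $|\nabla\Pi|\le C/\sd$, so (A0) holds. Theorem \ref{main} therefore applies to repelling particles with any mobility matrix $H(t,x,\mu)$ and coefficients satisfying (A1)--(A3). This includes small $\lambda$ and initial configurations with collisions.
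\end{exa}

\section{Stochastic principle of optimality}

Fix $T>0$. Let $\mathsf c(t,x,\mu,\bu)$ and $\alpha(x,\mu)$ be bounded Borel functions that are Lipschitz in $(x,\mu)$, uniformly in the other variables. For $s\le T$ and $\zeta\in L^2(\sF_s;K)$, let $x=x^{s,\zeta,\bu}$ solve \eqref{eq}, and put
$$J(s,\zeta;\bu)=\mE\Big[\int_s^T\mathsf c(r,x_r,\mu_r,\bu_r)\dif r+\alpha(x_T,\mu_T)\Big],\qquad V(s,\zeta)=\inf_\bu J(s,\zeta;\bu).$$
In \cite[Section 4]{WHY} the oblique matrix depends on time only, and the value function is evaluated at points. We evaluate it at random variables, as in \cite{CGKPR}, because restarting from a point would replace $\mu_t$ by a Dirac mass and change the dynamics. Once Theorem \ref{main} is available, the argument is the standard one.

\begin{thm}\label{dpp}
Assume {\rm(A0)--(A3)}. For deterministic times $s\le t\le T$ and $\zeta\in L^2(\sF_s;K)$,
$$V(s,\zeta)=\inf_\bu\Big\{\mE\int_s^t\mathsf c\big(r,x_r^{s,\zeta,\bu},\mu_r^{s,\zeta,\bu},\bu_r\big)\dif r+V\big(t,x_t^{s,\zeta,\bu}\big)\Big\}.$$
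Moreover, for $\zeta'\in L^2(\sF_t;K)$,
$$|V(s,\zeta)-V(t,\zeta')|\le C\big(|t-s|^{1/2}+\|\zeta-\zeta'\|_2\big),$$
where $C$ also depends on $T$, $\mathsf c$ and $\alpha$.
\end{thm}
\begin{proof}
By uniqueness, $x=x^{s,\zeta,\bu}$ coincides after time $t$ with the solution started from $x_t$ at time $t$. Hence
$$J(s,\zeta;\bu)=\mE\int_s^t\mathsf c(r,x_r,\mu_r,\bu_r)\dif r+J(t,x_t;\bu).$$
Since $J(t,x_t;\bu)\ge V(t,x_t)$, this gives one inequality. For the other, follow $\bu$ until $t$ and then switch to an almost optimal control for $V(t,x_t)$. By uniqueness, this does not change the solution on $[s,t]$.

By \eqref{lip}, $J(t,\cdot\,;\bu)$ is Lipschitz on $L^2(\sF_t;K)$, uniformly in $\bu$. So $V(t,\cdot)$ is Lipschitz. The last estimate now follows from the first assertion, the boundedness of $\mathsf c$, and the bound $\|x_t-\zeta\|_2\le C_T|t-s|^{1/2}$.
\end{proof}

\end{document}
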